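\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Dr}{\mathscr{D}}
\newcommand{\Mr}{\mathscr{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\ov}{\mathbf{1}}
\newcommand{\lv}{\boldsymbol{\lambda}}
\newcommand{\mv}{\boldsymbol{\mu}}
\newcommand{\csum}{C_{\mathrm{sum}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Index Coding under Graph Composition,\\
and Why Matchings Achieve Capacity on Burling Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two exact composition theorems are established for the index coding capacity region,
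with nonlinear codes of any length allowed.
The first determines the region of a split composition of two directed graphs from the regions of the two parts.
The second concerns graphs grown from arbitrary directed blocks by three grafting operations.
It states that time sharing among codes for the blocks and pairwise XORs along the new edges is optimal.
In particular, pairwise XORs achieve the entire capacity region of every Burling graph,
although the fractional chromatic number of these graphs is unbounded.
It follows that for infinitely many $n$ there is a triangle-free undirected graph on $n$ nodes
with independence number at most $2n/\log\log n$
whose broadcast rate, storage capacity, and guessing number all equal $n/2$.
Thus the factor of two between storage capacity and vertex cover number is best possible,
and the acyclic bound on the sum-capacity can be arbitrarily large when the sum-capacity is two.
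The proofs rest on a characterization of the capacity region by inequalities between mutual information and total correlation,
which is derived from the complementarity of index coding and distributed storage.
\end{abstract}

\section{Introduction}

This paper determines how the solutions of three problems behave when graphs are glued together:
index coding \cite{BirkKol}, locally recoverable distributed storage \cite{Mazumdar,ShanmugamDimakis}, and guessing games \cite{Riis}.
Arbabjolfaei and Kim \cite{AKcoin} showed that the index coding capacity region of a graph determines its storage region,
and that the sum-capacity $\csum$ determines the best guessing strategy when the players' alphabets may differ.
Their characterization involves confusion graphs of unbounded size and is rarely possible to evaluate.
We address three questions that remain.

\emph{Composition.}
When can a capacity region be assembled from the regions of smaller problems?
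Arbabjolfaei and Kim treated two parts with no interaction, one-way interaction, or complete two-way interaction \cite{AKstruct},
and then the substitution of graphs for the nodes of another graph \cite{AKlex}.
In a substitution, all nodes of a part look alike from outside.
The classical next step in graph theory is the split composition of Cunningham \cite{Cunningham},
in which only selected nodes of each part take part in the interaction.

\emph{The acyclic bound.}
For an undirected graph with $n$ nodes and independence number $\alpha$, the broadcast rate $\beta$ satisfies
\begin{equation}
\label{eq:sandwich}
\alpha \le \beta \le (n+\alpha)/2 .
\end{equation}
The left inequality is the acyclic bound \cite{BarYossef}.
The right one is obtained by sending one XOR for each edge of a maximum matching and sending the other messages uncoded.
Equivalently, the storage capacity $n-\beta$ lies between half the vertex cover number and the vertex cover number \cite{Mazumdar,MMV}.
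Can matchings be optimal when $\alpha$ is a vanishing fraction of $n$?
Blasiak, Kleinberg, and Lubetzky obtained $\beta=n/2$ with $\alpha=2n/5$ from the five-cycle \cite{BKLlp}.
They amplified this to a ratio $\beta/\alpha$ of about $n^{0.139}$ \cite{BKLlex}, but the amplification drives $\beta/n$ to zero.
The lower bound of Golovnev, Regev, and Weinstein for random graphs \cite{GRW} applies to scalar linear codes.
The unbounded gap between cuts and capacity found recently by Cao \cite{Cao} is for a different model, undirected multiple-unicast networks.

\emph{Triangle-free graphs.}
Christofides and Markstr\"om \cite{CM} conjectured that fractional clique covering is optimal on undirected graphs.
On a triangle-free graph this scheme uses only pairwise XORs and gives storage rate at most $1/2$.
The conjecture is false \cite{Baber}, even for triangle-free graphs \cite{CDR,BargZemor},
and such graphs can have storage rate arbitrarily close to one \cite{GolovnevHaviv,BSY,HuangXiang}.
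A rate close to one requires a large fractional chromatic number.
Is a large fractional chromatic number also enough for a rate above $1/2$?

In this paper, we prove two composition theorems and use the second to answer the last two questions.
Theorem~\ref{thm:split} gives the capacity region of any split composition in terms of the regions of its two parts.
It contains the substitution theorem of \cite{AKlex} as a special case.
Theorem~\ref{thm:graft}, our main result, gives the capacity region of any \emph{graft}
in terms of the regions of its blocks, which may be arbitrary directed graphs.
Grafts with single-node blocks already contain all Burling graphs \cite{Burling},
the standard triangle-free geometric intersection graphs of large chromatic number \cite{Pawlik}.
On these graphs no code improves on pairwise XORs, for any message lengths (Corollary~\ref{cor:burling}).

Consequently, there are undirected graphs with $\alpha=o(n)$ and $\beta=n/2$,
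and they can be chosen to have any prescribed lower bound on the girth (Theorem~\ref{thm:half}).
Asymptotically, \eqref{eq:sandwich} is therefore the only relation between $\alpha/n$ and $\beta/n$ (Corollary~\ref{cor:triangle}).
We know of no published family of undirected graphs for which even $\alpha=o(n)$ and $\beta=\Omega(n)$ had been proved.
The graphs we use and the bound on their independent sets are due to Burling \cite{Burling} and Walczak \cite{Walczak}.
Our contribution is the converse.

Section~\ref{sec:prelim} describes the graph operations, and Section~\ref{sec:def} defines the three problems.
Section~\ref{sec:tc} characterizes the capacity region via total correlation.
The composition theorems are proved in Section~\ref{sec:comp} and applied to undirected graphs in Section~\ref{sec:match}.
Section~\ref{sec:conc} shows that the main restriction in the definition of a graft is needed.

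\section{Mathematical Preliminaries}
\label{sec:prelim}

Graphs are finite and loopless, and an undirected edge is a pair of opposite directed edges.
We write $A_j$ for the set of in-neighbors of node $j$, and $x(S)=(x_j : j\in S)$.
The independence number and the fractional chromatic number of an undirected graph are $\alpha(G)$ and $\chi_f(G)$.
The $j$th unit vector is $\ev_j$, and the all-ones vector is $\ov$.
Random variables take finitely many values, and logarithms are to base two.

\subsection{Split Composition}

\begin{definition}[Cunningham \cite{Cunningham}]
\label{def:split}
Let $G_1$ and $G_2$ be disjoint directed graphs with distinguished nodes $z_1$ and $z_2$.
Add an edge from each in-neighbor of $z_1$ to each out-neighbor of $z_2$,
and from each in-neighbor of $z_2$ to each out-neighbor of $z_1$.
Then delete $z_1$ and $z_2$.
The result is the \emph{split composition} of $G_1$ and $G_2$.
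\end{definition}

\subsection{Grafts}

The following definition is modeled on the operations that Davies \cite{Davies} used to generate Burling graphs.
Here the starting graphs are arbitrary.

\begin{definition}
\label{def:graft}
A \emph{graft} is a directed graph $G$ with a set $P$ of nodes, called \emph{tips}, obtained as follows.
For every directed graph $B$, possibly empty, $(B,\emptyset)$ is a graft with the single \emph{block} $B$.
Further grafts are formed by three operations, each of which keeps the blocks of its inputs.
\begin{itemize}
\item \emph{Sprouting.} Add a new tip. It is either isolated or joined by an undirected edge to one node that is not a tip.
\item \emph{Releasing.} Remove a node from the set of tips, leaving the graph unchanged.
\item \emph{Joining.} Take disjoint grafts $(G_1,P_1)$ and $(G_2,P_2)$ and a tip $z\in P_1$.
Join every neighbor of $z$ to every node of $P_2$ by an undirected edge, and delete $z$.
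The new set of tips is $(P_1\setminus\{z\})\cup P_2$.
\end{itemize}
The edges that do not lie in a block are called \emph{links}.
\end{definition}

By induction, all links are undirected, no tip lies in a block, and no two tips are adjacent.

\subsection{Burling Graphs}
\label{sec:burling}

We define grafts $F_1,F_2,\ldots$ whose blocks have at most one node.
The graft $F_1$ is a single edge with one endpoint as its tip.
Given $F_k$, first form $\tilde F_k$ by doing the following for each tip $x$.
Replace $x$ by two nonadjacent copies $x$ and $x'$, which is done by joining at $x$ a graft of two isolated tips.
Then release $x'$, and sprout a tip $x''$ adjacent to $x'$.
To obtain $F_{k+1}$, take one copy of $F_k$, called the top copy, and join a fresh copy of $\tilde F_k$ at each of its tips.

The non-tips of $F_k$ induce the $k$th graph of Burling's sequence \cite{Burling}, which is triangle-free.
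A \emph{Burling graph} is an induced subgraph of a graph in this sequence.
The number $p_k$ of tips of $F_k$ satisfies $p_1=1$ and $p_{k+1}=2p_k^2$, so that $p_k=2^{2^{k-1}-1}$.
The next lemma is Walczak's bound in our notation. Its short proof is recalled in Appendix~\ref{app:weights}.

\begin{lemma}[Walczak \cite{Walczak}]
\label{lem:weights}
The nodes of $F_k$ can be given positive integer weights with total $(k+3)p_k/2$
so that every independent set has weight at most $p_k$.
In particular, $\chi_f(F_k)\ge (k+3)/2$.
\end{lemma}

\section{Problem Definitions}
\label{sec:def}

Let $G$ be a directed graph on a set $V$ of $n$ nodes, and let $\tv=(t_j : j\in V)$ be a tuple of nonnegative integers.

\subsection{Index Coding}

A $(\tv,r)$ index code maps messages $x_j\in\{0,1\}^{t_j}$, $j\in V$, to an $r$-bit index
in such a way that each $x_j$ is a function of the index and $x(A_j)$.
The \emph{capacity region} $\Cr(G)$ is the closure of the set of $\Rv\ge 0$ such that $\Rv\le\tv/r$ for some $(\tv,r)$ index code.
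It is convex and down-closed, contains every $\ev_j$, and lies in $[0,1]^V$.
For $\lv\ge0$, let
\[
\beta_G(\lv)=\min\{b\ge 0 : \lv\in b\,\Cr(G)\}.
\]
This is the reciprocal of the $\lv$-directed capacity of \cite{AKcoin}.
The \emph{broadcast rate} is $\beta(G)=\beta_G(\ov)$,
and the \emph{sum-capacity} is $\csum(G)=\max\{\ov\cdot\Rv : \Rv\in\Cr(G)\}$.

We will work with the set of all valid outer bounds,
\[
\Dr(G)=\{\mv\ge 0 : \mv\cdot\Rv\le 1 \text{ for all } \Rv\in\Cr(G)\},
\]
which we call the \emph{dual region}.
It is closed, convex, and down-closed, contains every $\ev_j$, and lies in $[0,1]^V$.
By the separation theorem, a compact convex down-closed subset of the nonnegative orthant is determined by its dual, and
\begin{equation}
\label{eq:support}
\beta_G(\lv)=\max_{\mv\in\Dr(G)}\mv\cdot\lv .
\end{equation}

\subsection{Locally Recoverable Distributed Storage}

A \emph{storage code} with lengths $\tv$ is a nonempty set $\Cc\subseteq\prod_j\{0,1\}^{t_j}$
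on which each $x_j$ is a function of $x(A_j)$.
Its redundancy is $\sum_j t_j-\log|\Cc|$, and $\rho_G(\tv)$ denotes the least redundancy of such a code.
Products of codes show that $\rho_G$ is subadditive.
Storage codes are the independent sets of the confusion graph,
so the complementarity of the two problems takes the following form.

\begin{lemma}[Arbabjolfaei and Kim {\cite[Prop.~5 and Thm.~1]{AKcoin}}]
\label{lem:coin}
For every nonnegative integer tuple $\tv$,
\[
\beta_G(\tv)=\inf_{k\ge1}\frac{\rho_G(k\tv)}{k}=\lim_{k\to\infty}\frac{\rho_G(k\tv)}{k}.
\]
\end{lemma}

The \emph{storage capacity} is the supremum of $(\log|\Cc|)/t$ over all $t\ge 1$ and all storage codes with lengths $t\ov$.
By the lemma it equals $n-\beta(G)$.
Since $\beta_G$ is homogeneous and continuous, the lemma also shows that $\mv\ge0$ lies in $\Dr(G)$ iff
\begin{equation}
\label{eq:hard}
\log|\Cc|\le\sum_{j\in V}(1-\mu_j)t_j
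\quad\text{for every $\tv$ and every storage code $\Cc$ with lengths $\tv$.}
\end{equation}

\subsection{Guessing Games}

Player $j$ is assigned an independent uniform value $x_j\in\{0,1\}^{t_j}$ and guesses it from $x(A_j)$.
The assignments on which all guesses are correct form a storage code, and every storage code is won by some strategy.
With equal alphabets, the asymptotic guessing number of \cite{Riis} is thus the storage capacity.
The \emph{optimal guessing number} $k(G)$ of \cite{AKcoin} allows unequal alphabets.
It is the supremum of $n\log|\Cc|/\sum_j t_j$ over all storage codes with $\tv\neq0$.
By \cite[Thms.~2 and~3]{AKcoin},
\begin{equation}
\label{eq:guess}
k(G)=n\left(1-\frac{1}{\csum(G)}\right).
\end{equation}

\section{Capacity Region via Total Correlation}
\label{sec:tc}

When a storage code is restricted to one part of a graph, the nodes on the boundary may no longer be recoverable.
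Condition \eqref{eq:hard} therefore cannot be applied part by part.
We replace it by an equivalent condition on arbitrary random variables.

\begin{proposition}
\label{prop:tc}
A tuple $\mv\in[0,1]^V$ lies in $\Dr(G)$ iff all random variables $(X_j : j\in V)$ satisfy
\begin{equation}
\label{eq:tc}
\sum_{j\in V}\mu_j I(X_j;X(A_j))\le\sum_{j\in V}H(X_j)-H(X(V)).
\end{equation}
\end{proposition}

The right side of \eqref{eq:tc} is the total correlation of the variables.
Their alphabets are unrestricted, so the proposition is not by itself a method of computation.
The proof bins and then expurgates,
in the spirit of the equivalence of zero-error and vanishing-error index coding \cite{LangbergEffros}.

\begin{IEEEproof}
\emph{Sufficiency.}
Let $X(V)$ be uniform on a storage code $\Cc$ with lengths $\tv$.
Then $I(X_j;X(A_j))=H(X_j)\le t_j$ and $H(X(V))=\log|\Cc|$, so \eqref{eq:tc} implies \eqref{eq:hard}.

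\emph{Necessity.}
Let $\mv\in\Dr(G)$, and write $I_j=I(X_j;X(A_j))$ and $K_j=H(X_j\mid X(A_j))$.
Fix $\delta>0$ and take $k$ independent copies of $X(V)$.
By the Slepian--Wolf theorem \cite{SlepianWolf}, the sequences at node $j$ can be sorted into at most $2^{k(K_j+\delta)}$ bins
so that, with probability tending to one, the sequence at $j$ is decoded correctly from its bin and the sequences at $A_j$.
With probability tending to one, it also lies in a typical set of size at most $2^{k(H(X_j)+\delta)}$.

Put $t_j=\lceil kI_j\rceil$.
Cut the typical sequences of each bin into cells of size $2^{t_j}$, with at most one smaller cell per bin.
The number of cells at node $j$ is at most
\[
2^{k(K_j+\delta)}+2^{k(H(X_j)+\delta)-t_j}\le 2^{k(K_j+\delta)+1}.
\]
Call a tuple of sequences good if all its components are typical and correctly decoded,
and its probability is at most $2^{-k(H(X(V))-\delta)}$.
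For large $k$ the good tuples have total probability at least $1/2$,
so there are at least $2^{k(H(X(V))-\delta)-1}$ of them.
Hence some product of cells contains a nonempty set $\Cc$ of good tuples with
\[
\log|\Cc|\ge k\Bigl(H(X(V))-\sum_jK_j\Bigr)-(n+1)(k\delta+1).
\]
All bin indices are constant on $\Cc$.
After the members of each cell are labeled by distinct $t_j$-bit strings, $\Cc$ is therefore a storage code with lengths $\tv$.
Apply \eqref{eq:hard}, divide by $k$, and let $k\to\infty$ and then $\delta\to0$. This gives
\[
H(X(V))-\sum_jK_j\le\sum_j(1-\mu_j)I_j,
\]
which is \eqref{eq:tc} because $I_j+K_j=H(X_j)$.
\end{IEEEproof}

From now on we write \eqref{eq:tc} as
\begin{equation}
\label{eq:h}
H(X(V))\le\sum_{j\in V}h_j,
\qquad\text{where}\quad
h_j=(1-\mu_j)H(X_j)+\mu_jH(X_j\mid X(A_j)).
\end{equation}

\begin{remark}
\label{rem:cond}
A linear entropy inequality that holds for all distributions also holds with every term conditioned on a further variable $Z$.
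To see this, apply it to each conditional distribution and average.
Conditioning on $Z$ does not increase $h_j$.
\end{remark}

\section{Composition Theorems}
\label{sec:comp}

In this section, a set of nodes inside $H(\cdot)$ or $I(\cdot\,;\cdot)$ stands for the variables at those nodes.

\subsection{Split Compositions}

\begin{theorem}
\label{thm:split}
Let $G$ be the split composition of directed graphs $G_1$ and $G_2$ with node sets $U\cup\{z_1\}$ and $W\cup\{z_2\}$.
Then for every $\lv\ge0$,
\begin{equation}
\label{eq:split}
\beta_G(\lv)=\min_{r\ge0}\bigl[\beta_{G_1}(\lv(U),r)+\beta_{G_2}(\lv(W),r)-r\bigr].
\end{equation}
Moreover, $\mv\in\Dr(G)$ iff there is $\theta\in[0,1]$ such that
\begin{equation}
\label{eq:splitdual}
(\mv(U),\theta)\in\Dr(G_1)\quad\text{and}\quad(\mv(W),1-\theta)\in\Dr(G_2).
\end{equation}
\end{theorem}

Condition \eqref{eq:splitdual} parallels the composition of stable set polytopes \cite{CunninghamPoly}.

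\begin{IEEEproof}
Let $S\subseteq U$ and $Y\subseteq W$ be the sets of in-neighbors of $z_1$ and $z_2$.
Let $\Dr'$ be the set of $\mv$ that satisfy \eqref{eq:splitdual} for some $\theta$.

\emph{Converse.}
Let $\mv\in\Dr'$, and take any random variables on the nodes of $G$.
Place $X(Y)$ at $z_1$ in $G_1$, and place $X(S)$ at $z_2$ in $G_2$.
Every other node then has the same side information as in $G$.
By Proposition~\ref{prop:tc},
\begin{align*}
H(U,Y)&\le\sum_{j\in U}h_j+H(Y)-\theta I(S;Y),\\
H(W,S)&\le\sum_{j\in W}h_j+H(S)-(1-\theta)I(S;Y).
\end{align*}
The right sides add up to $\sum_jh_j+H(S,Y)$.
By submodularity, the left sides add up to at least $H(U,W)+H(S,Y)$.
Thus \eqref{eq:h} holds for $G$, and $\Dr'\subseteq\Dr(G)$.

\emph{Achievability.}
Let $\Cc_1$ and $\Cc_2$ be storage codes for $G_1$ and $G_2$ with lengths $(\tv(U),r)$ and $(\tv(W),r)$.
For some $a\in\{0,1\}^r$, at least $2^{-r}|\Cc_1||\Cc_2|$ pairs of codewords satisfy $x_{z_1}\oplus x_{z_2}=a$.
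Delete the coordinates $z_1$ and $z_2$ from these pairs.
They remain distinct, since $x_{z_1}$ is a function of $x(S)$ and $x_{z_2}$ is a function of $x(Y)$.
They also form a storage code for $G$.
Indeed, an out-neighbor of $z_1$ now sees $x(Y)$, from which it computes $x_{z_2}$ and then $x_{z_1}$,
and symmetrically for an out-neighbor of $z_2$. Hence
\[
\rho_G(\tv)\le\rho_{G_1}(\tv(U),r)+\rho_{G_2}(\tv(W),r)-r.
\]
By Lemma~\ref{lem:coin}, homogeneity, and continuity, $\beta_G(\lv)$ is at most the bracket in \eqref{eq:split} for every real $r\ge 0$.

It remains to match the two bounds.
Since dual regions are down-closed, $\max_{\mv\in\Dr'}\mv\cdot\lv$ is the maximum of $\sum_{j\in U\cup W}\mu_j\lambda_j$
over $\Dr(G_1)\times\Dr(G_2)$ subject to $\mu_{z_1}+\mu_{z_2}\ge1$.
The pair $(\ev_{z_1},\ev_{z_2})$ satisfies this constraint strictly.
By Lagrange duality and \eqref{eq:support}, the maximum equals the right side of \eqref{eq:split}, and the minimum there is attained.
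Therefore
\[
\beta_G(\lv)\le\max_{\mv\in\Dr'}\mv\cdot\lv\le\max_{\mv\in\Dr(G)}\mv\cdot\lv=\beta_G(\lv).
\]
This proves \eqref{eq:split}. As $\Dr'$ is compact, convex, and down-closed, it also proves $\Dr'=\Dr(G)$.
\end{IEEEproof}

\begin{remark}
Suppose that $z_2$ is joined in both directions to all nodes of $G_2-z_2$.
Then $G$ is obtained by substituting $G_2-z_2$ for $z_1$.
Writing $b=\beta_{G_2-z_2}(\lv(W))$, we have $\beta_{G_2}(\lv(W),r)=\max\{b,r\}$,
and \eqref{eq:split} reduces to $\beta_G(\lv)=\beta_{G_1}(\lv(U),b)$.
Repeated substitution gives the theorem of \cite{AKlex}.
\end{remark}

The capacity regions of all graphs with at most five nodes are known polytopes \cite{ABKSW,LangbergEffros}.
Each use of \eqref{eq:splitdual} adds one variable, which yields the following.

\begin{corollary}
If $G$ is built by split compositions from $m$ directed graphs with at most five nodes each,
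then $\Cr(G)$ is a polytope, and $\beta_G(\lv)$ is the value of a linear program with $O(m)$ variables and constraints.
\end{corollary}

\subsection{Grafts}

We now state the main result.
The capacity region of a block is regarded as a subset of $\mathbb{R}^V$ by setting all other rates to zero.

\begin{theorem}
\label{thm:graft}
Let $(G,P)$ be a graft. Then $\Cr(G)$ is the convex hull of the origin, the unit vectors,
the points $\ev_u+\ev_v$ for the links $uv$, and the regions $\Cr(B)$ of the blocks.
In particular, if $G$ has a link, then $\csum(G)$ is the maximum of $2$ and the sum-capacities of the blocks.
\end{theorem}

Call $\mv\in[0,1]^V$ \emph{admissible} if its restriction to each block $B$ lies in $\Dr(B)$
and $\mu_u+\mu_v\le1$ for each link $uv$.
We have to prove \eqref{eq:h} for every admissible $\mv$.
For the induction we use a stronger inequality, which charges the tips for their joint entropy rather than the sum of their entropies.
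Think of a level $s\in[0,1]$ at which each tip $p$ discloses a part $X_p^s$ of its variable.
The disclosed parts are charged jointly, and the remainder of each tip is charged given its neighbors.

\begin{proposition}
\label{prop:graft}
Let $(G,P)$ be a graft, let $\mv$ be admissible, and let $(X_j : j\in V)$ be any random variables.
For $p\in P$ and $s\in[0,1]$, let $X_p^s$ be a function of $X_p$.
Assume that this function changes only finitely often with $s$, and that $X_p^s=X_p$ for $s\ge\mu_p$.
Write $X^s(Q)=(X_p^s : p\in Q)$. Then
\begin{equation}
\label{eq:graft}
H(V)\le\sum_{j\notin P}h_j+\int_0^1\Bigl[H(X^s(P))+\sum_{p\in P}H(X_p\mid A_p,X_p^s)\Bigr]ds .
\end{equation}
\end{proposition}

\begin{IEEEproof}
We use induction on the number of operations.
For a block with no tips, the claim is Proposition~\ref{prop:tc}.
In each step below, $V$, $P$, $A_j$, and $h_j$ refer to the new graft, and we abbreviate
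\[
g_p(s)=H(X_p\mid A_p,X_p^s).
\]

\emph{Releasing.}
Let $q$ be the released node.
Apply the hypothesis to the old graft, with $X_q^s$ constant for $s<\mu_q$ and $X_q^s=X_q$ for $s\ge\mu_q$.
The old integrand exceeds the new one by $H(X_q\mid A_q)$ when $s<\mu_q$, and by at most $H(X_q)$ when $s\ge\mu_q$.
The total excess is at most $h_q$, which is the new term in the first sum of \eqref{eq:graft}.

\emph{Sprouting.}
Let $q$ be the new tip, let $u$ be its neighbor, and put $P'=P\setminus\{q\}$.
If $q$ is isolated, omit $X_u$ and the mutual information terms in what follows.
Apply the hypothesis to the old graft conditioned on $X_q$, as in Remark~\ref{rem:cond}.
The term of the non-tip $u$ becomes
\[
(1-\mu_u)H(X_u\mid X_q)+\mu_uH(X_u\mid A_u)=h_u-(1-\mu_u)I(X_u;X_q).
\]
Drop the conditioning on $X_q$ from the terms of the other individual nodes, and add $H(X_q)$ to both sides. We obtain
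\begin{equation}
\label{eq:sprout}
H(V)\le\sum_{j\notin P}h_j-(1-\mu_u)I(X_u;X_q)
+\int_0^1\Bigl[H(X_q,X^s(P'))+\sum_{p\in P'}g_p(s)\Bigr]ds .
\end{equation}
Since $X_q^s$ is a function of $X_q$,
\[
H(X_q,X^s(P'))\le H(X^s(P))+H(X_q\mid X_q^s)=H(X^s(P))+g_q(s)+I(X_u;X_q\mid X_q^s).
\]
The last term equals $I(X_u;X_q)-I(X_u;X_q^s)$.
It is at most $I(X_u;X_q)$, and it vanishes for $s\ge\mu_q$.
Its integral is therefore at most $\mu_qI(X_u;X_q)$.
As $uq$ is a link, $\mu_q\le1-\mu_u$, so the negative term in \eqref{eq:sprout} absorbs this integral and \eqref{eq:graft} follows.

\emph{Joining.}
Let $(G_1,P_1)$, $(G_2,P_2)$, and $z$ be as in Definition~\ref{def:graft}.
Let $U$ be the node set of $G_1-z$, let $W$ be the node set of $G_2$, let $S\subseteq U$ be the set of neighbors of $z$, and put $Y=P_2$.
In $G_1$, set
\[
X_z=X(Y),\qquad X_z^s=X^s(Y),\qquad \mu_z=\max_{y\in Y}\mu_y,
\]
with $\mu_z=0$ if $Y$ is empty.
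Then $X_z^s=X_z$ for $s\ge\mu_z$.
The weights are admissible for $G_1$, because each node of $S$ is linked in $G$ to each node of $Y$.
Every node of $U$ has the same side information as in $G$.
The hypothesis for $G_1$ gives
\begin{equation}
\label{eq:top}
H(U,Y)\le\sum_{j\in U\setminus P}h_j
+\int_0^1\Bigl[H(X^s(P))+\sum_{p\in U\cap P}g_p(s)+H(Y\mid S,X^s(Y))\Bigr]ds .
\end{equation}
Next apply the hypothesis to $G_2$ conditioned on $X(S)$.
In $G$, the side information of $y\in Y$ consists of its side information in $G_2$ and $X(S)$. Hence
\begin{equation}
\label{eq:bottom}
H(W\mid S)\le\sum_{j\in W\setminus P}h_j+\int_0^1\Bigl[H(X^s(Y)\mid S)+\sum_{y\in Y}g_y(s)\Bigr]ds .
\end{equation}
For every $s$, the chain rule gives
\[
H(X^s(Y)\mid S)+H(Y\mid S,X^s(Y))=H(Y\mid S).
\]
Adding \eqref{eq:top} and \eqref{eq:bottom}, we see that the right side of \eqref{eq:graft} is at least
\[
H(U,Y)+H(W\mid S)-H(Y\mid S)=H(U,Y)+H(W\mid S,Y)\ge H(U,Y)+H(W\mid U,Y)=H(V).
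\]
This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:graft}]
The stated convex hull is compact and down-closed, and its dual is the set of admissible tuples.
It is contained in $\Cr(G)$, since sending $x_u\oplus x_v$ achieves $\ev_u+\ev_v$ and $\Cr(G)$ is convex.
For the converse, release all tips.
Then \eqref{eq:graft} becomes \eqref{eq:h}, so every admissible tuple lies in $\Dr(G)$ by Proposition~\ref{prop:tc}.
The two regions thus have the same dual.
\end{IEEEproof}

\section{Matchings Versus the Acyclic Bound}
\label{sec:match}

\subsection{Graphs of Sum-Capacity Two}

For an undirected graph $G$, let the \emph{matching region} $\Mr(G)$ be the convex hull of
the origin, the unit vectors, and the points $\ev_u+\ev_v$ for the edges $uv$.
It is achieved by time sharing among uncoded transmissions and pairwise XORs.
The next two lemmas show that its optimality depends only on the sum-capacity and is inherited along homomorphisms,
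that is, maps of nodes that send edges to edges.

\begin{lemma}
\label{lem:two}
An undirected graph $G$ satisfies $\Cr(G)=\Mr(G)$ iff $\csum(G)\le2$.
\end{lemma}

\begin{IEEEproof}
Necessity is clear. Suppose that $\csum(G)\le2$, that is, $\frac12\ov\in\Dr(G)$.
The dual of $\Mr(G)$ consists of the $\mv\in[0,1]^V$ with $\mu_u+\mu_v\le1$ on every edge.
Its extreme points have all coordinates in $\{0,\frac12,1\}$ \cite{NT}.
Take one, and let $V_0$, $V_{1/2}$, and $V_1$ be its level sets.
All neighbors of $V_1$ lie in $V_0$, so
\[
H(X(V))\le\sum_{j\in V_0}H(X_j)+\sum_{j\in V_1}H(X_j\mid X(A_j))+H(X(V_{1/2})\mid X(V_0)).
\]
The first two sums equal $\sum_{j\in V_0\cup V_1}h_j$.
Now apply \eqref{eq:h} for $\frac12\ov$, with constants placed at the nodes outside $V_{1/2}$, conditioned on $X(V_0)$.
Since no node of $V_{1/2}$ has a neighbor in $V_1$, this bounds the last term by $\sum_{j\in V_{1/2}}h_j$.
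Thus $\mv\in\Dr(G)$, and $\Cr(G)\subseteq\Mr(G)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:hom}
If there is a homomorphism from $G'$ to $G$, then $\csum(G')\le\csum(G)$.
\end{lemma}

\begin{IEEEproof}
Given an index code for $G'$, assign to each node of $G$ the concatenation of the messages of its preimages.
That node knows all the side information of its preimages, so the same encoder is an index code for $G$.
\end{IEEEproof}

Every edge of $F_k$ is a link, so Theorem~\ref{thm:graft} gives $\csum(F_k)=2$.
Together with the two lemmas, this proves the following.

\begin{corollary}
\label{cor:burling}
If an undirected graph $G$ has a homomorphism to some $F_k$, and in particular if $G$ is a Burling graph, then $\Cr(G)=\Mr(G)$.
\end{corollary}

The acyclic bound requires only that the rates in each independent set add up to at most one.
By linear programming duality, it allows a sum-rate of $\chi_f(G)$.
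For $F_k$ this is at least $(k+3)/2$, while the true sum-capacity is $2$.
In the guessing game on $F_k$, no strategy wins with probability greater than $2^{-\sum_jt_j/2}$,
the square root of the winning probability of random guesses.

\begin{remark}
Theorem~\ref{thm:graft} covers other constructions as well.
Take a rooted tree and put an arbitrary graph on the children of each node.
For each root-to-leaf branch, add a new node adjacent to all nodes of the branch, and discard the edges of the tree.
The result is a graft whose blocks are the root and the chosen graphs:
sprout a tip at every node, and at the tip of each internal node join the graft built on its descendants.
The twincut graphs of \cite{Twincut} arise by iterating this construction from a single node,
so they too satisfy $\Cr(G)=\Mr(G)$.
\end{remark}

\subsection{Broadcast Rate Versus Independence Number}

\begin{theorem}
\label{thm:half}
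In each of the following cases there is an undirected graph $G$ on $n$ nodes such that $\Cr(G)=\Mr(G)$
and the broadcast rate, the storage capacity, and the optimal guessing number all equal $n/2$.
\begin{enumerate}
\item For infinitely many $n$, with $G$ triangle-free and $\alpha(G)\le 2n/\log\log n$.
\item For every $\epsilon>0$ and every $g$, for some $n$, with $G$ of girth at least $g$ and $\alpha(G)\le\epsilon n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that $G$ has a perfect matching and a homomorphism to some $F_k$.
By Corollary~\ref{cor:burling}, $\Cr(G)=\Mr(G)$ and $\csum(G)=2$.
Hence $\beta(G)\ge n/2$, and the matching gives equality.
The storage capacity is $n-\beta(G)=n/2$, and $k(G)=n/2$ by \eqref{eq:guess}.
Also, $G$ is triangle-free, since a triangle supports sum-rate $3$.

For the first case, replace each node of $F_k$ by as many nonadjacent copies as its weight in Lemma~\ref{lem:weights}.
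The resulting graph has $(k+3)p_k/2$ nodes and independence number at most $p_k$.
The nodes missed by a maximum matching are independent.
Deleting them leaves a graph $G$ with a perfect matching and
\[
(k+1)p_k/2\le n\le (k+3)p_k/2\le 2^{2^k}.
\]
Thus $\alpha(G)\le 2n/(k+1)\le 2n/\log\log n$ for $k\ge2$.
The second case follows by random sparsification, which is carried out in Appendix~\ref{app:girth}.
\end{IEEEproof}

\begin{corollary}
\label{cor:triangle}
The closure of the set of pairs $(\alpha(G)/n,\beta(G)/n)$ over all undirected graphs is the triangle
\[
\{(a,b) : 0\le a\le b\le(1+a)/2\}.
\]
Over undirected graphs with at least one edge, the supremum of the ratio of vertex cover number to storage capacity is $2$.
\end{corollary}

\begin{IEEEproof}
The pairs lie in the triangle by \eqref{eq:sandwich}.
Both $\alpha$ and $\beta$ are additive under disjoint union \cite{BKLlp}, so the closure is convex.
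Complete graphs, edgeless graphs, and the graphs of Theorem~\ref{thm:half} supply the corners $(0,0)$, $(1,1)$, and $(0,1/2)$.
The ratio $(n-\alpha)/(n-\beta)$ is at most $2$ by \eqref{eq:sandwich}, and it tends to $2$ at the last corner.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conc}

We have reduced the capacity regions of split compositions and grafts to those of their parts.
By complementarity, the same reductions apply to distributed storage and to guessing games.

The rule that a sprouted tip has at most one neighbor cannot be relaxed to two nonadjacent neighbors.
Take as a block the bipartite graph with nodes $a_1,\ldots,a_m,b_1,\ldots,b_m$ and edges $a_ib_j$ for $i\ne j$.
For each $i$, add a node $c_i$ adjacent to $a_i$ and $b_i$.
Time sharing as in Theorem~\ref{thm:graft} gives sum-rate $2$.
Now store one bit at each node, subject to
\[
\sum_ia_i=\sum_ib_i=0,\qquad c_i=a_i+b_i \pmod 2 .
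\]
This is a storage code, since $a_i=c_i+\sum_{j\ne i}b_j$ and symmetrically for $b_i$.
Its redundancy is $m+2$, so the sum-capacity is at least $3m/(m+2)$, which exceeds $2$ for $m\ge5$.

We have not characterized the undirected graphs of sum-capacity two.
The independence ratio in Theorem~\ref{thm:half} also decays very slowly.
We do not know whether sum-capacity two is compatible with $\alpha\le n^{1-\delta}$ for a fixed $\delta>0$ and arbitrarily large $n$.

\appendices

\section{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}

Give weight $1$ to both nodes of $F_1$.
In $F_{k+1}$, give weight $1$ to all tips and to all nodes $x'$.
The other nodes in the copies of $\tilde F_k$ keep their weights from $F_k$,
and the weights of the non-tips in the top copy are multiplied by $p_k$.
The total weight $M_k$ of the non-tips of $F_k$ satisfies $M_1=1$ and $M_{k+1}=2p_kM_k+p_k^2$.
Hence $M_k=(k+1)p_k/2$, and the total weight is $(k+3)p_k/2$.

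The bound on independent sets is clear for $k=1$.
Assume it for $k$, and let $J$ be independent in $F_{k+1}$.
Call a tip of the top copy blocked if one of its neighbors in that copy belongs to $J$, and let $b$ be the number of blocked tips.
The part of $J$ in the top copy, together with the $p_k-b$ unblocked tips, is independent in $F_k$.
That part therefore has weight at most $b$ in $F_k$, and at most $bp_k$ in $F_{k+1}$.

In a copy of $\tilde F_k$ joined at a blocked tip, $J$ contains no tips.
The non-tips of $\tilde F_k$ form a weighted copy of $F_k$, with the nodes $x'$ in the role of tips.
So $J$ has weight at most $p_k$ there.
Any other copy of $\tilde F_k$ is partitioned into a weighted copy of $F_k$ and the $p_k$ edges $x'x''$,
so $J$ has weight at most $2p_k$ there.
In total, the weight of $J$ is at most
\[
bp_k+bp_k+2p_k(p_k-b)=p_{k+1}.
\]

\section{Proof of the Second Case of Theorem~\ref{thm:half}}
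\label{app:girth}

We use the deletion method of Erd\H{o}s \cite{Erdos}.
Let $\eta=\min\{\epsilon/4,1/8\}$ and $D=2/\eta^2$.
By the proof of the first case, there is a graph $G_0$ on $n_0$ nodes with $\alpha(G_0)\le\eta n_0$ and a homomorphism to some $F_k$.
Replace each node by a class of $N$ nodes.
Between the classes of adjacent nodes, include each edge independently with probability $D/N$.

The probability that two adjacent classes contain subsets of size at least $\eta N$ with no edge between them is at most
\[
n_0^2\,4^Ne^{-D\eta^2N}=n_0^2(4/e^2)^N,
\]
which tends to zero.
The expected number of cycles shorter than $g$ is at most $\sum_{\ell<g}(n_0D)^\ell$, which does not depend on $N$.
For large $N$, we can therefore fix an outcome with no such pair of subsets and with at most $\eta n_0N$ short cycles.

In this graph, the classes in which an independent set has at least $\eta N$ nodes correspond to an independent set of $G_0$.
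The independence number is thus at most $2\eta n_0N$.
Delete one node from each short cycle, and then delete the nodes missed by a maximum matching.
The remaining graph $G$ has girth at least $g$, a perfect matching, and a homomorphism to $F_k$.
It has $n\ge(1-3\eta)n_0N\ge n_0N/2$ nodes, so $\alpha(G)\le4\eta n\le\epsilon n$.

\end{document}
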